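\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Price of Anarchy of Serial Monopoly with Quasi-patient Users and Far-sighted Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Anarchy of Serial Monopoly}
\institute{}
\maketitle

\begin{abstract}
In a serial monopoly, each block leader sets the price of its own block, and transactions that are priced out wait in the mempool. Nisan proved that half of the optimal social welfare is retained if users wait forever and leaders are myopic. Penna and Schneider introduced \emph{quasi-patient} users, for whom only a fraction $\delta$ of the pending transactions survives each round. They left open both the resulting welfare and the case of non-myopic leaders. We determine the worst-case welfare loss when both of Nisan's assumptions are dropped. Users bid their values, which lie in $[1,H]$, daily demand is fixed, and welfare is a long-run average.

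For myopic leaders, the worst ratio of optimal to achieved welfare is exactly $\delta(2-1/H)+(1-\delta)(1+\ln H)$. For $n\ge2$ randomly elected leaders with equal stakes and discount factor $\beta<1$, put $L=1/(1-\delta)$, $\tau=\beta/(1-\beta)$ and $\kappa=\tau/n$. We show that the price of anarchy is, up to absolute constant factors,
\[
1+\min\Big\{\ln H,\ \frac{(1+\kappa)\ln H}{L}+\min\Big\{\ln(1+\kappa),\frac{\tau}{L}\Big\}\Big\}.
\]
The upper bound covers all Nash equilibria, and the lower bound uses subgame perfect ones. For fully patient users, Nisan's factor $2$ holds in every equilibrium, for all stakes and all $\beta<1$. For a single leader the price of anarchy is $\Theta(1+(\ln H)/L)$ for every $\beta<1$. In the worst case, two leaders can therefore be far worse than either one or many.
\end{abstract}

\section{Introduction}

A transaction fee mechanism decides who gets block space and at what price. Bitcoin charges each included transaction its bid, while Ethereum's EIP-1559 computes a base fee from past blocks~\cite{Roughgarden}. A third option is to let the block leader name one price for the whole block. Lavi et al.~\cite{Lavi} proposed this \emph{monopolistic pricing} because it keeps paying the leaders even when block space is abundant. Its drawback is that a monopolist withholds supply. If users must be served at once, the fraction of the optimal social welfare that is achieved can be arbitrarily small.

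Nisan~\cite{Nisan} showed that the mempool repairs this drawback. Rejected transactions pile up until some later leader finds it profitable to serve them. Prices fluctuate forever, but in the long run at least half of the optimal welfare is achieved. This guarantee rests on two assumptions: users never leave, and every leader ignores its future blocks.

Neither assumption is accurate. Transactions expire, and large pools lead many blocks, so they can reward and punish each other. Penna and Schneider~\cite{PS} relaxed the first assumption by letting only a fraction $\delta$ of the pending transactions survive each round. They bounded the prices that arise and found that the dynamics can collapse to the static monopolist price. They left open what happens to welfare, and they listed non-myopic leaders as a further direction. We address both points:
\begin{quote}
\emph{How patient must users be for serial monopoly to be approximately efficient? How does the answer depend on the number of leaders and on how far ahead they look?}
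\end{quote}

\subsection{Our Contributions}

We keep the users of~\cite{PS}, who bid their values and arrive according to a fixed daily demand. Values lie in $[1,H]$. Each block goes to one of $n$ leaders, drawn independently and uniformly, and leaders discount revenue by $\beta\in[0,1)$. The \emph{price of anarchy} ($\PoA$) is the worst ratio between the optimal long-run welfare and the long-run welfare of an equilibrium (see Section~\ref{sec:model}). Three quantities govern it:
\[
L=\frac1{1-\delta},\qquad \tau=\frac{\beta}{1-\beta},\qquad \kappa=\frac{\tau}{n}.
\]
They are the mean lifetime of a pending transaction, the leaders' horizon, and the expected number of blocks that one leader owns within this horizon. Theorem~\ref{thm:main} gives the following picture.

\begin{itemize}
\item \emph{Myopic leaders.} For $\beta=0$ the price of anarchy is exactly
\begin{equation}\label{eq:rho}
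\rho:=\delta\,(2-1/H)+(1-\delta)(1+\ln H).
\end{equation}
Thus no fixed $\delta<1$ gives a guarantee independent of $H$, but a lifetime of $\ln H$ rounds already gives a factor $3$. This answers the welfare question of~\cite{PS}. The upper bound also holds for adversarial, time-varying demand, up to an additive term that does not grow with time.

\item \emph{Far-sighted leaders.} For all $n\ge2$, $\beta$, $\delta$ and $H$, the price of anarchy is within absolute constant factors of
\begin{equation}\label{eq:phi}
\Phi:=1+\min\Big\{\ln H,\ \frac{(1+\kappa)\ln H}{L}+\min\Big\{\ln(1+\kappa),\frac{\tau}{L}\Big\}\Big\}.
\end{equation}
Tacit collusion has two effects. It divides the users' effective lifetime by $1+\kappa$. It also exploits the block size limit, which caps what a deviating leader can earn. The second effect is at most logarithmic in $\kappa$, and it is bounded once $L\ge\tau$.

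\item \emph{Patient users are protected against collusion.} For $\delta=1$, every Nash equilibrium achieves half of the optimal long-run welfare, for all stakes and all $\beta<1$. Nisan's guarantee does not need myopic leaders.

\item \emph{The loss is not monotone in the number of leaders.} For $n=1$ the price of anarchy is $\Theta(1+(\ln H)/L)$ for every $\beta$. Hence, if $\ln H\le L\le\tau$, it is $O(1)$ for $n=1$ and for $n\ge\tau$, but it is $\Theta(1+\ln H)$ for $n=2$.
\end{itemize}

Our upper bounds do not follow the price trajectory. They express the lost welfare through the backlog in the mempool, and they bound the backlog by what a leader could earn from it whatever the others do.

\subsection{Related Work}

\paragraph{Monopolistic pricing mechanisms.}
The optimal single price, and its logarithmic gap to the optimal welfare, are classical in auctions for digital goods~\cite{Goldberg}. Its incentives as a one-shot fee mechanism are studied in~\cite{Lavi,Yao}. The closest works to ours are those of Nisan~\cite{Nisan} and of Penna and Schneider~\cite{PS}. The dynamics and the factor $2$ for $\delta=1$, $\beta=0$ are due to~\cite{Nisan}, which also analyzes strategic patient users. The parameter $\delta$ and the collapse phenomenon are due to~\cite{PS}. Our example in Section~\ref{sec:collapse} is chosen so that their test for collapse is tight over a whole range of prices.

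\paragraph{Welfare with waiting users.}
Babaioff and Nisan~\cite{BN} prove that EIP-1559 is nearly optimal for patient users under resource augmentation. Like them, we count welfare one value threshold at a time. Ben Eliezer and Nisan~\cite{BEN} show, for decaying values, that obtaining a fraction $\lambda$ of the best welfare in each block gives a fraction $\lambda/(1+\lambda)$ overall. For a myopic monopolist this yields the ratio $2+\ln H$, which does not improve with patience. Scheduling with deadlines and discounts is studied in~\cite{GY}, and fees as the price of delay in~\cite{HLM}.

\paragraph{Long-lived sellers.}
Azouvi et al.~\cite{Azouvi} study non-myopic manipulation of the base fee. Levy et al.~\cite{LWZ} relate user prices to decentralization in a two-stage model. Price cycles that harvest accumulated buyers go back to Conlisk et al.~\cite{CGS}. Collusion against waiting buyers, who there are strategic, appears in~\cite{Gul,DMW}. Rotemberg and Saloner~\cite{RS} observed that high current demand tempts cartel members to deviate; in our setting the cartel itself creates this demand. Our lower bound borrows from Fudenberg and Maskin~\cite{FM} the idea of a finite punishment followed by a reward for the punishers. Their theorem does not apply directly, since the mempool is a state variable and we need bounds for each fixed $\beta$.

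\section{Model}\label{sec:model}

The users and the mempool are those of~\cite{PS}, except that demand functions may have jumps and flat parts. Rounds are indexed by $t=1,2,\ldots$

\begin{itemize}
\item \emph{Daily demand}: In each round a finite positive mass of transactions arrives, with values in $[1,H]$. The mass with value at least $v$ is $Q(v)$. Bids equal values.
\item \emph{Total demand}: With $Z_0=0$ and $\delta\in[0,1]$, the mempool in round $t$ is
\[D_t(v)=\delta Z_{t-1}(v)+Q(v).\]
\item \emph{Block}: The leader posts a price $p_t\ge0$. Given the block size $s>0$, the highest transactions of total mass $q_t=\min(s,D_t(p_t))$ are included. The revenue is $R_t=p_tq_t$.
\item \emph{Pent-up demand}: The included mass of value at least $v$ is $X_t(v)=\min(q_t,D_t(v))$, and $Z_t(v)=D_t(v)-X_t(v)$ is left over.
\item \emph{Leaders}: There are finitely many leaders, with stakes $\alpha_i$ summing to $1$. The leader $i_t$ is drawn at the start of round $t$, independently of the past, and equals $i$ with probability $\alpha_i$. Leaders observe the history and may randomize.
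\end{itemize}

\begin{definition}
A strategy profile is an \emph{equilibrium} if there are no leader $i$ and round $t$ such that $i$ can increase $\E\sum_{k\ge0}\beta^kR_{t+k}\one[i_{t+k}=i]$ by changing its strategy from round $t$ on.
\end{definition}

\begin{remark}
For $\beta>0$ this is Nash equilibrium. For $\beta=0$ it says that leaders are \emph{myopic}: almost surely, each maximizes the current revenue, as in~\cite{Nisan,PS}.
\end{remark}

\paragraph{Key quantities.}
The welfare of block $t$ is the total value that it includes, $\SW_t=\int_0^HX_t(v)\,dv\ge R_t$. We put
\[
\SW=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\E\,\SW_t,\qquad
\OPT=\int_0^H\min(s,Q(v))\,dv .
\]
A \emph{schedule} is any way of including pending mass at most $s$ in each round, subject to the same expiry. In $T$ rounds a schedule includes mass at most $T\min(s,Q(v))$ of value at least $v$. Serving the best new arrivals at once attains this bound, so $\OPT$ is the optimal welfare per round. For $\delta=1$ we read $L=\infty$ and $1/L=0$.

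\begin{definition}
$\PoA(n,\beta,\delta,H)$ is the supremum of $\OPT/\SW$ over all $Q$, all $s$, and all equilibria with $n$ leaders of stake $1/n$.
\end{definition}

\begin{example}\label{ex:head}
Let the daily demand be mass $1$ of value $2$ and mass $2$ of value $1$, and let $s\ge5$. Myopic leaders always post $1$ and earn $3$. If leaders alternate the prices $2$ and $1$, they earn $2$ and $3+2\delta$ in turn. The average $5/2+\delta$ exceeds $3$ when $\delta>1/2$. So far-sighted leaders gain from cooperating, and the threat of losing this gain can discipline them.
\end{example}

\section{Upper Bounds on the Price of Anarchy}\label{sec:upper}

We begin with myopic leaders. In this first theorem only, the daily demand may change from round to round.

\begin{theorem}\label{thm:myopic}
Let $Q_1,Q_2,\ldots$ be any daily demands with values in $[1,H]$, and let every leader maximize the current revenue, breaking ties arbitrarily. For every schedule, with block welfares $\SW^*_t$, and every $T$,
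\[
\sum_{t\le T}\SW^*_t\ \le\ \rho\sum_{t\le T}\SW_t+s(H-1),
\]
where $\rho$ is given by~\eqref{eq:rho}.
\end{theorem}

\begin{proof}[Idea]
Apart from a boundary term, welfare is lost only when backlog expires. At values $v>R_t/s$ the backlog is at most $R_t/v$, and a fraction $1-\delta$ of it expires. At lower values the backlog may be huge, but the other schedule can gain at most $s$ per round. Appendix~\ref{app:myopic} has the proof.
\end{proof}

The next theorem covers all equilibria, including collusive ones.

\begin{theorem}\label{thm:upper}
Let $n\ge1$ be an integer such that no stake exceeds $1/n$, and let $\kappa=\tau/n$. For all $Q$ and $s$, every equilibrium satisfies $\OPT/\SW\le1+\ln H$ and
\begin{equation}\label{eq:upper}
\frac{\OPT}{\SW}\ \le\ 2+\frac{(1+2\kappa)(1+\ln H)}{L}+\min\Big\{\ln(1+2\kappa),\frac\tau L\Big\}.
\end{equation}
In particular, for $\delta=1$ we have $\SW\ge\OPT/2$ for all stakes and all $\beta<1$.
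\end{theorem}

\begin{proof}[Idea]
A leader has three options that no punishment can take away. It can sell to the new arrivals. It can take the best one-block revenue at its next turn. Finally, if the backlog is many blocks deep, it can keep selling to it, because the others remove at most one block of it per round. Equilibrium revenue must match each option, and together they bound the value of the backlog. Appendix~\ref{app:upper} has the proof.
\end{proof}

\begin{remark}
The proof remains valid if leaders have further moves, such as censoring or charging different prices. It needs only that posting a price is allowed, that blocks have size at most $s$, and that nobody pays more than their value.
\end{remark}

A single leader faces no punishment at all, and this gives a better bound.

\begin{theorem}\label{thm:single}
With one leader, every equilibrium satisfies $\OPT/\SW=O(1+(\ln H)/L)$. The constant is absolute, and in particular it does not depend on $\beta$.
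\end{theorem}

\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\section{Lower Bounds on the Price of Anarchy}\label{sec:lower}

\subsection{The Worst Collapse}\label{sec:collapse}

For $H>1$ consider the block size $s=H$ and the demand
\begin{equation}\label{eq:worst}
Q(v)=\begin{cases}H,& v\le1,\\ \delta+(1-\delta)H/v,&1<v\le H.\end{cases}
\end{equation}

\begin{proposition}\label{prop:collapse}
For this instance, all stakes and all $\beta$, always posting $H$ is a subgame perfect equilibrium, and it has $\OPT/\SW=\rho$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\begin{remark}\label{rem:smooth}
For myopic leaders and $\delta<1$, jumps and ties are not needed. Appendix~\ref{app:rest} gives demands that are continuous and strictly decreasing on $[1,H]$, for which the monopolist price is the unique best price in every round and the ratio tends to $\rho$. Penna and Schneider~\cite{PS} asked whether the collapse can occur for demands whose monopoly welfare is arbitrarily bad. It can, for every $\delta<1$.
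\end{remark}

\subsection{Cartels That Exclude Most of the Value}\label{sec:cartel}

Call the demand of Example~\ref{ex:head} the \emph{head}. Given $0<c\le\varepsilon\le1/32$ and an integer $M\ge1$, we add a \emph{tail}:
\begin{equation}\label{eq:tail}
\text{mass } c/v_j\text{ of value }v_j=\varepsilon2^{-j},\qquad j=1,\ldots,M .
\end{equation}
After rescaling, all values lie in $[1,2^{M+1}/\varepsilon]$. We work with the unscaled values. The head is worth $4$ per round and the tail is worth $cM$.

\begin{theorem}\label{thm:cartel}
There are absolute constants $\varepsilon\in(0,1/32]$ and $\kappa_0\ge1$ with the following property. Let there be $n\ge2$ leaders of equal stake, with $\kappa\ge\kappa_0$ and $8\le L<\infty$. Suppose that the demand above and the block size satisfy one of the conditions
\begin{description}
\item[(large blocks)] $s=LQ(0)/\varepsilon$ and $cL\le\varepsilon\kappa$;
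\item[(small blocks)] $s=Q(0)/\varepsilon\le\varepsilon\kappa$ and $LM\le\varepsilon\tau$.
\end{description}
Then there is a subgame perfect equilibrium on whose path no tail transaction is ever included. It has $\OPT/\SW\ge1+cM/4$.
\end{theorem}

\begin{proof}[Idea]
The leaders alternate prices as in Example~\ref{ex:head}. After a deviation, the others give block space away for a while, so that the deviator finds little backlog to sell to. The alternation then resumes on terms that are slightly worse for the deviator. Either condition makes the backlog worth little to one leader compared with its share of the cartel's gain. Appendix~\ref{app:cartel} has the proof.
\end{proof}

\subsection{The Bounds Match}

Combining the results above gives our main theorem.

\begin{theorem}\label{thm:main}
For all $\delta\in[0,1]$, $\beta\in[0,1)$ and $H>1$ the following hold, with absolute constants in $\Theta(\cdot)$, and with $\rho$ and $\Phi$ as in~\eqref{eq:rho} and~\eqref{eq:phi}.
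\begin{enumerate}
\item $\PoA(n,0,\delta,H)=\rho$ for every $n$.
\item $2-1/H\le\PoA(n,\beta,1,H)\le2$ for every $n$.
\item $\PoA(1,\beta,\delta,H)=\Theta(1+(\ln H)/L)$.
\item $\PoA(n,\beta,\delta,H)=\Theta(\Phi)$ for every $n\ge2$.
\end{enumerate}
All four statements remain true if only subgame perfect equilibria are counted.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\section{Conclusion and Future Work}

For truthful users, fixed daily demand and equal stakes, we have determined the worst-case long-run welfare of serial monopoly. The answer is exact for myopic leaders and tight up to constant factors otherwise. It gives a rule for expiry times: by~\eqref{eq:upper}, a mean lifetime $L\ge\max\{\tau,(1+2\kappa)(1+\ln H)\}$ secures a quarter of the optimal welfare in every equilibrium. If instead $n\ge2$ and $L\le\kappa$, patience improves the worst case by only a constant factor.

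Several questions remain. We did not optimize the constants in Theorem~\ref{thm:cartel}, and the exact price of anarchy for $\beta>0$ is open. Our cartels use history-dependent punishments and need not maximize the leaders' revenue, so Markov or leader-optimal equilibria may have better welfare. It would also be interesting to treat leader schedules that are known in advance, and strategic users who face far-sighted leaders.

\begin{thebibliography}{99}
\bibitem{Azouvi} Azouvi, S., Goren, G., Heimbach, L., Hicks, A.: Base fee manipulation in Ethereum's EIP-1559 transaction fee mechanism. In: DISC (2023)
\bibitem{BN} Babaioff, M., Nisan, N.: On the welfare of EIP-1559 with patient bidders. In: EC (2025). arXiv:2502.20031
\bibitem{BEN} Ben Eliezer, A., Nisan, N.: Online block packing and multidimensional EIP-1559. arXiv:2507.12357
\bibitem{CGS} Conlisk, J., Gerstner, E., Sobel, J.: Cyclic pricing by a durable goods monopolist. Quarterly Journal of Economics 99 (1984)
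\bibitem{DMW} Dutta, P., Matros, A., Weibull, J.W.: Long-run price competition. RAND Journal of Economics 38 (2007)
\bibitem{FM} Fudenberg, D., Maskin, E.: The folk theorem in repeated games with discounting or with incomplete information. Econometrica 54 (1986)
\bibitem{GY} Gafni, Y., Yaish, A.: Online packet scheduling with time discounts. arXiv:2402.08549
\bibitem{Goldberg} Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive auctions. Games and Economic Behavior 55 (2006)
\bibitem{Gul} Gul, F.: Noncooperative collusion in durable goods oligopoly. RAND Journal of Economics 18 (1987)
\bibitem{HLM} Huberman, G., Leshno, J.D., Moallemi, C.: Monopoly without a monopolist: an economic analysis of the Bitcoin payment system. Review of Economic Studies 88 (2021)
\bibitem{Lavi} Lavi, R., Sattath, O., Zohar, A.: Redesigning Bitcoin's fee market. ACM Transactions on Economics and Computation 10 (2022)
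\bibitem{LWZ} Levy, A., Weinberg, S.M., Zhou, C.: Analyzing the economic impact of decentralization on users. In: ITCS (2026). arXiv:2512.11739
\bibitem{Nisan} Nisan, N.: Serial monopoly on blockchains. arXiv:2311.12731 (2023)
\bibitem{PS} Penna, P., Schneider, M.: Serial monopoly on blockchains with quasi-patient users. arXiv:2405.17334 (2024)
\bibitem{RS} Rotemberg, J.J., Saloner, G.: A supergame-theoretic model of price wars during booms. American Economic Review 76 (1986)
\bibitem{Roughgarden} Roughgarden, T.: Transaction fee mechanism design. In: EC (2021)
\bibitem{Yao} Yao, A.C.: An incentive analysis of some Bitcoin fee designs. In: ICALP (2020)
\end{thebibliography}

\appendix
\section{Postponed Proofs}

\subsection{Proof of Theorem~\ref{thm:myopic}}\label{app:myopic}

Mark the quantities of the other schedule with a star. Fix a value $v$ and omit it from the notation. The difference $Y_t=Z_t-Z_t^*$ satisfies $Y_0=0$, $Y_t\le Z_t$, and
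\begin{equation}\label{eq:Y}
Y_t=\delta Y_{t-1}+X_t^*-X_t,\qquad\text{so}\qquad
\sum_{t\le u}(X^*_t-X_t)=Y_u+(1-\delta)\sum_{t<u}Y_t .
\end{equation}
The following lemma holds for arbitrary prices.

\begin{lemma}\label{le:account}
Let $C$ be a set of rounds, and let $b,B\ge0$ satisfy $(1-\delta)B\le b$. Suppose that $X_t^*-X_t\le b$ for $t\in C$ and that $Z_t\le B$ for $t\notin C$. Then
\[
\sum_{t\le T}(X_t^*-X_t)\le B+\sum_{t\le T}\big(b\,\one[t\in C]+(1-\delta)Z_t\,\one[t\notin C]\big).
\]
\end{lemma}

\begin{proof}
We have $(1-\delta)Y_t\le b$ for all $t$. Outside $C$ this follows from $Y_t\le B$, and in $C$ it follows by induction from the recursion in~\eqref{eq:Y}. Let $u\le T$ be the last round outside $C$, or $0$ if there is none. Use the identity in~\eqref{eq:Y} for the rounds up to $u$, noting that $Y_u\le B$. Each later round lies in $C$ and adds at most $b$. \qed
\end{proof}

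Now let the leaders be myopic. Put $v'=\max(v,1)$, $C=\{t:R_t\ge sv'\}$ and $b=B=s(1-1/H)$. We check the hypotheses of the lemma. A round with an empty mempool lies outside $C$ and has $Z_t=0$. In any other round $1\le p_t\le H$, and there are three cases.
\begin{enumerate}
\item If $t\in C$, then $p_t\ge v$. So $X_t(v)=q_t=R_t/p_t\ge s/H$, and $X_t^*(v)-X_t(v)\le b$.
\item If $v>p_t$, then $D_t(v)<s$, since otherwise price $v$ would earn more than $p_t$. So $Z_t(v)=0$.
\item If $t\notin C$ and $v\le p_t$, then $v'\min(s,D_t(v))\le R_t<sv'$. Therefore
\[
Z_t(v)\le \frac{R_t}{v'}-q_t=\frac{R_t}{v'}\Big(1-\frac{v'}{p_t}\Big)\le B .
\]
\end{enumerate}
We integrate the conclusion of Lemma~\ref{le:account} over $v\in[0,H]$. A round with $R_t\ge s$ lies in $C$ exactly for $v\le R_t/s$. With $w=sp_t/R_t\in[1,H]$, it contributes at most
\[
\frac{bR_t}{s}+(1-\delta)\int_{R_t/s}^{p_t}\Big(\frac{R_t}v-q_t\Big)dv
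=R_t\Big[1-\frac1H+(1-\delta)\Big(\ln w-1+\frac1w\Big)\Big].
\]
The bracket increases with $w$ and equals $\rho-1$ at $w=H$. A round with $0<R_t<s$ is never in $C$. It contributes at most
\[
(1-\delta)\int_0^{p_t}\Big(\frac{R_t}{\max(v,1)}-q_t\Big)dv=(1-\delta)R_t\ln p_t\le(\rho-1)R_t .
\]
Hence $\sum_{t\le T}(\SW_t^*-\SW_t)\le BH+(\rho-1)\sum_{t\le T}R_t$. The theorem follows from $R_t\le\SW_t$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

From now on the daily demand is fixed. Then new arrivals always make up for expiry.

\begin{lemma}\label{le:drain}
Fix an interval of values. Let $a$ be its daily mass, $d_t$ its mass in the mempool of round $t$, and $x_t$ its mass in block $t$. For any prices, $(1-\delta)d_t\le a$ and $d_{t+1}\ge d_t-x_t$.
\end{lemma}

\begin{proof}
We have $d_1=a$ and $d_{t+1}=\delta(d_t-x_t)+a$. The first claim follows by induction, and it gives $d_{t+1}\ge d_t-\delta x_t$. \qed
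\end{proof}

Fix an equilibrium, and define
\begin{gather*}
R_{mon}=\max_p\,p\min(s,Q(p)),\qquad G_t=\max_p\,p\min(s,D_t(p)),\\
P_t(y)=\max\{v:D_t(v)\ge y\}\quad(y>0),
\end{gather*}
where $P_t(y)=0$ if the set is empty. The maxima exist because demand functions are non-increasing and left-continuous. Note that $G_t\ge R_{mon}>0$.

For a bounded random sequence $F_t$, write $\av{F_t}$ for the limit of $\frac1T\sum_{t\le T}\E F_t$ along a fixed subsequence of horizons $T$. We choose it, by a diagonal argument, so that $\av{\SW_t}=\SW$ and the countably many limits used below exist. Shifting the index does not change these limits. Put
\[
r=\av{R_t}\le\SW,\qquad \pi_k=\av{sP_t(ks)}\quad(k\ge1).
\]
The sequence $\pi_k$ is non-increasing.

\begin{lemma}\label{le:dev}
\textup{(a)} $R_{mon}\le r$.\quad
\textup{(b)} $(1-\beta)\sum_{k\ge1}\beta^{k-1}\pi_k\le r$.\quad
\textup{(c)} $\av{G_t}\le(1+2\kappa)r$.
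\end{lemma}

\begin{proof}
The equilibrium payoffs from round $t$ on sum to $V_t=\sum_{k\ge0}\beta^k\E R_{t+k}$, and $\av{V_t}=r/(1-\beta)$. In each part we give every leader a unilateral deviation starting at $t$. The payoffs of these deviations sum to at most $V_t$, and we average over $t$.

(a) Leader $i$ always posts a price attaining $R_{mon}$. Since every mempool contains the daily demand, it earns at least $\alpha_iR_{mon}/(1-\beta)$.

(b) If elected in round $t+k$, leader $i$ posts $p=P_t((k+1)s)$. If $p>0$, then Lemma~\ref{le:drain} gives $D_{t+k}(p)\ge D_t(p)-ks\ge s$, whatever was posted in between. So $i$ earns $\alpha_i\sum_{k\ge0}\beta^k\,\E[sP_t((k+1)s)]$.

(c) At its first turn from $t$ on, leader $i$ maximizes the current revenue. Until then it makes no move, so play follows the equilibrium. It earns at least
\[
\sum_{k\ge0}\beta^k\,\E\big[G_{t+k}\cdot\alpha_i\one[i\notin\{i_t,\ldots,i_{t+k-1}\}]\big],
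\]
with $G_{t+k}$ taken on the equilibrium path. In every realization, the leaders not elected in $k$ given rounds hold stake at least $(1-k/n)^+$. Hence
\[
r\ge\av{G_t}\,(1-\beta)\sum_{k\ge0}\beta^k(1-k/n)^+=\av{G_t}\,\big(1-\kappa(1-\beta^n)\big).
\]
This proves the claim for $\beta=0$. For $\beta>0$, use $\beta\ge e^{-1/\tau}$ and $e^{-x}\ge(2-x)/(2+x)$ at $x=1/\kappa$. They give $1-\beta^n\le2/(1+2\kappa)$, so the last factor is at least $1/(1+2\kappa)$. \qed
\end{proof}

Let $m(v)=\min(s,Q(v))$. Since $m(v)\le R_{mon}/\max(v,1)$, part (a) gives $\OPT\le(1+\ln H)r$, which is the first claim of the theorem. For~\eqref{eq:upper}, we compare with the schedule that has $X_t^*(v)=m(v)$.

\subsubsection{The case $\delta=1$.}
Fix an integer $K\ge1$. Apply Lemma~\ref{le:account} with $C=\{t:D_t(v)\ge Ks\}$, $b=s$ and $B=Ks$. Integrating over $v$ and averaging gives $\OPT-\SW\le\pi_K$. By part (b), $\pi_K\le r/(1-\beta^K)$. Letting $K\to\infty$ yields $\OPT\le\SW+r\le2\,\SW$.

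\subsubsection{The case $\delta<1$.}
The recursion in~\eqref{eq:Y} gives $Y_t(v)\le Lm(v)$, and we also have $Y_t(v)\le D_t(v)$. Thus
\[
(1-\delta)Y_t(v)\le\frac{\min(s,D_t(v))}L+\min\Big(m(v),\frac{(D_t(v)-s)^+}{L}\Big).
\]
Let $A_t=\int_0^H\min(s,D_t(v))\,dv$, and let $J_t$ be the integral of the last term over $[0,H]$. The identity in~\eqref{eq:Y}, with $Y_T\le Ls$, gives
\begin{equation}\label{eq:split}
\OPT-\SW\le\av{A_t}/L+\av{J_t}.
\end{equation}
Inequality~\eqref{eq:upper} follows from~\eqref{eq:split}, from $r\le\SW$, and from the next lemma.

\begin{lemma}\label{le:AJ}
For $\delta<1$ we have $\av{A_t}\le(1+2\kappa)(1+\ln H)\,r$ and
\[
\av{J_t}\le\big(1+\min\{\ln(1+2\kappa),\tau/L\}\big)\,r .
\]
\end{lemma}

\begin{proof}
Since $\min(s,D_t(v))\le G_t/\max(v,1)$, we have $A_t\le(1+\ln H)G_t$. The first claim follows from Lemma~\ref{le:dev}(c).

The integrand of $J_t$ vanishes for $v>G_t/s$, and it is at most $\min(s,R_{mon}/v)$. So $J_t\le R_{mon}(1+\ln(G_t/R_{mon}))$. By Jensen's inequality and Lemma~\ref{le:dev}(c),
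\[
\av{J_t}\le R_{mon}\big(1+\ln(1+2\kappa)\big)+R_{mon}\ln\frac r{R_{mon}}\le\big(1+\ln(1+2\kappa)\big)\,r .
\]
The last step uses $\ln x\le x-1$ and $R_{mon}\le r$.

For the remaining bound, use $m(v)\le s$ and exchange the order of integration:
\[
J_t\le\frac1L\int_s^{(L+1)s}P_t(y)\,dy\le\frac1L\int_0^L sP_t(\lceil x\rceil s)\,dx .
\]
The mempool is bounded by Lemma~\ref{le:drain}, so $\pi_k=0$ for large $k$. Put $e_K=\pi_K-\pi_{K+1}\ge0$. The last display and Lemma~\ref{le:dev}(b) become
\[
\av{J_t}\le\sum_{K\ge1}e_K\frac{\min(K,L)}L,\qquad \sum_{K\ge1}e_K(1-\beta^K)\le r .
\]
Bernoulli's inequality gives $1/(1-\beta^K)\le1+\tau/K$. So the ratio of corresponding coefficients is at most $\frac{\min(K,L)}{L}(1+\frac\tau K)\le1+\frac\tau L$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

The case $\delta=1$ is covered by Theorem~\ref{thm:upper}, so let $\delta<1$. Split the values into the $\ell=1+\lfloor\log_2H\rfloor$ classes $[2^j,2^{j+1})$, $0\le j<\ell$.

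\begin{lemma}\label{le:skim}
After any history, a single leader can earn, in the $K$ rounds starting at $t$, total revenue at least
\[
\frac{K}{2(K+\ell)}\int_0^H\min(Ks,D_t(v))\,dv .
\]
\end{lemma}

\begin{proof}
Select the highest pending transactions of mass $\min(Ks,D_t(0))$. The integral is their total value. Let $y_j$ be the selected mass in class $j$, and cut it into lots of mass $s$ and at most one smaller lot. There are at most $K+\ell$ lots. Define the worth of a lot of class $j$ as $2^j$ times its mass. The total worth is at least half of the integral.

Keep the $K$ lots of largest worth, or all lots if there are fewer. Order them by decreasing class, and within a class by decreasing mass. Spend one round on each, posting $2^j$ for a lot of class $j$. Rounds spent on higher classes include nothing from class $j$. By Lemma~\ref{le:drain}, when the $k$-th kept lot of class $j$ is reached, this class has pending mass at least $y_j-(k-1)s$. The lot has mass at most $\min(s,y_j-(k-1)s)$. So each round earns at least the worth of its lot. \qed
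\end{proof}

Suppose that $\tau\le L$, and take $K=\lfloor\tau\rfloor+1$. Then $\beta^{K-1}\ge1/e$, $1+\tau\le2K$ and $K\le2L$. The deviation of Lemma~\ref{le:skim} gives
\[
(1+\tau)\,r=\av{V_t}\ge\frac{K}{2e(K+\ell)}\av{A_t},
\]
so $\av{A_t}\le4e(2L+\ell)r$. Also $\av{J_t}\le2r$ by Lemma~\ref{le:AJ}. Now~\eqref{eq:split} gives $\OPT=O(1+\ell/L)\,\SW$.

Suppose that $\tau>L$, and take $K=\lceil L\rceil\le2L$. The leader can repeat the following cycle: sell nothing for $K$ rounds, then apply Lemma~\ref{le:skim} for $K$ rounds. After the idle rounds the mempool is at least $L(1-\delta^{K+1})Q\ge LQ/2$. So a cycle earns at least $KL\cdot\OPT/(4(K+\ell))$. Since $\beta^{2K}\ge e^{-2K/\tau}\ge e^{-4}$ and $1-\beta^{2K}\le2K(1-\beta)$, we get
\[
r=(1-\beta)\av{V_t}\ge\frac{L\cdot\OPT}{8e^4(2L+\ell)} .
\]
Again $\OPT=O(1+\ell/L)\,\SW$. As $L\ge1$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cartel}}\label{app:cartel}

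Constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$. We take $\kappa_0\ge100$, so that $\beta\ge0.99$. We can then fix an integer $N$ with $\gamma:=\beta^N\in[0.96,0.97]$. We will use $\delta\ge7/8$ and $s\ge Q(0)/\varepsilon\ge32\,Q(0)$. From~\eqref{eq:tail} we also have
\begin{equation}\label{eq:tailrev}
v_j\big(Q(v_j)-Q(1)\big)\le2c,\qquad v_jQ(v_j)\le4\varepsilon .
\end{equation}

\subsubsection{The strategies.}
Play is in a \emph{cartel phase} or in a \emph{punishment phase}, and at most one leader is \emph{marked}. It starts in a cartel phase with nobody marked. Let $h_t=Z_t(1)$ be the head mass left after round $t$. Except for the marked leader during a punishment phase, the leader of round $t$ has a prescribed price:
\begin{itemize}
\item If $h_{t-1}>0$, it posts $1$.
\item If $h_{t-1}=0$ in a cartel phase, it posts $2$ if unmarked and $3/2$ if marked.
\item If $h_{t-1}=0$ in a punishment phase, it posts $0$.
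\end{itemize}
A leader who departs from a prescribed price becomes the only marked leader. The next $N$ rounds then form a new punishment phase, after which a cartel phase begins with that leader still marked.

During a punishment phase the marked leader's prices trigger nothing. It plays a best response, defined by backward induction over the phase, given the prescribed play of the others and the prescribed play afterwards. A best response exists, since it suffices to consider the finitely many values and one price above $2$.

On the path the prices alternate between $2$ and $1$, so the tail is never served. Thus $\SW\le4$, while $\OPT=4+cM$.

Revenues are bounded and discounted, so it remains to rule out one-shot deviations from prescribed prices. Fix any history. Renumber the rounds so that the current one is round $0$, and let its leader $i$ have a prescribed price. Subtract $3$ from the revenue of each block of $i$, which does not affect incentives. We call the result the \emph{net revenue}, and its expected discounted sum from round $0$ on the \emph{net payoff}. Put
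\[
U=\min(s,D_0(1))+\kappa\gamma(\delta-3/4).
\]

\begin{lemma}\label{le:comply}
If $i$ complies, its net payoff is at least $U+\kappa/300-O(1)$.
\end{lemma}

\begin{proof}
In round $0$, either $i$ earns $\min(s,D_0(1))$, or $D_0(1)=3$. So its net revenue there is at least $\min(s,D_0(1))-6$.

Consider a cartel phase from any state. The mempool evolves independently of who is elected. First there may be some rounds at price $1$. These have non-negative net revenue, and all but the last have net revenue $s-3\ge1$. Afterwards the net revenues available to $i$ alternate. They are $-1$ and $2\delta$ if $i$ is unmarked, and $-3/2$ and $2\delta$ if it is marked. The mean is $\mu=\delta-1/2$ or $\mu=\delta-3/4$, respectively. The partial sums of the differences from $\mu$ are bounded below by an absolute constant. By summation by parts, a cartel phase running from round $k+1$ on therefore gives $i$ at least $\beta^k\kappa\mu-O(1)$.

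If round $0$ is in a cartel phase, the later rounds give at least $\kappa(\delta-3/4)-O(1)$. This suffices, because $(1-\gamma)(\delta-3/4)\ge0.03/8>1/300$.

Otherwise $i$ is unmarked and $k\le N$ punishment rounds remain. The later rounds give at least $\kappa[\beta^k(\delta-1/2)-3(1-\beta^k)]-O(1)$. Since $\beta^k\ge\gamma$, the bracket exceeds $\gamma(\delta-3/4)$ by at least $\gamma/4-3(1-\gamma)\ge0.12$. \qed
\end{proof}

\begin{lemma}\label{le:deviate}
If $i$ deviates in round $0$ only, its net payoff is at most $U+O(\varepsilon\kappa+1)$.
\end{lemma}

\begin{proof}
Rounds $1,\ldots,N$ punish $i$, and we allow it any prices there. Let $\sigma$ be the first round $t\ge N$ with $h_t=0$. It is finite, because in rounds $N<t\le\sigma$ the price is $1$. After $\sigma$ the prices alternate and $i$ is marked, so these rounds give $i$ at most $\kappa\gamma(\delta-3/4)+O(1)$. It remains to show that rounds $0,\ldots,\sigma$ give at most $\min(s,D_0(1))+O(\varepsilon\kappa)$.

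\smallskip\noindent\emph{Step 1: withholding head transactions does not pay.}
In round $t$, tail transactions pay in total at most
\[
\Gamma_t=\max_j\,v_j\min\big(s,D_t(v_j)-D_t(1)\big).
\]
By Lemma~\ref{le:drain} and~\eqref{eq:tailrev}, $\Gamma_t\le2cL$. We claim that every price satisfies
\begin{equation}\label{eq:head}
R_t+h_t/2\le D_t(1)+\Gamma_t .
\end{equation}
Let $x=D_t(1)-h_t$ be the included head mass. If $p_t\le1$, the head pays at most $x$, and~\eqref{eq:head} follows. Now let $p_t>1$. Transactions of value $1$ arrive at twice the rate of those of value $2$ and are served after them. By induction their pending mass is always at least twice as large. So $x\le D_t(1)/3$, and $R_t+h_t/2\le2x+(D_t(1)-x)/2\le D_t(1)$.

Put $\hat h_t=\min(h_t,6s)$. Then
\begin{equation}\label{eq:pot}
R_t-3\le\delta\hat h_{t-1}-\hat h_t/2+\Gamma_t .
\end{equation}
For $h_{t-1}\le6s$ this follows from~\eqref{eq:head} and $D_t(1)=3+\delta h_{t-1}$. Otherwise it follows from $R_t\le2s\le6\delta s-3s$. For $N<t\le\sigma$ the tail pays nothing, and $\Gamma_t$ can be omitted.

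Sum~\eqref{eq:pot}, with discounting, over the rounds $1\le t\le\sigma$ led by $i$. The event $t\le\sigma$ and the quantities $\hat h_{t-1}$ and $\Gamma_t$ are determined before the election in round $t$. So in expectation the terms $\delta\hat h_{t-1}$ total at most $\frac1n\E\sum_{t=0}^\sigma\beta^t\hat h_t$. Write $R_0=(R_0+\hat h_0/2)-\hat h_0/2$. Since $1/n\le1/2$, the terms $-\hat h_t/2$ cancel the part of that sum coming from rounds led by $i$. In the other rounds up to $\sigma$ the price is at most $1$, so $\hat h_t$ equals
\[
\Lambda_t=\min\big(6s,(D_t(1)-s)^+\big).
\]
Hence rounds $0,\ldots,\sigma$ give at most $R_0+\hat h_0/2+S/n$, where
\[
S=\E\sum_{t=1}^N\beta^t\Gamma_t+\E\sum_{t=1}^\sigma\beta^t\Lambda_t .
\]
With large blocks $D_0(1)\le3L\le s$, and~\eqref{eq:head} gives $R_0+\hat h_0/2\le\min(s,D_0(1))+2\varepsilon\kappa$. With small blocks $R_0+\hat h_0/2\le5s\le5\varepsilon\kappa$. So it suffices to prove $S=O(\varepsilon\tau)$.

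\smallskip\noindent\emph{Step 2: the punishers drain the mempool.}
Call $1,v_1,\ldots,v_M$ the \emph{levels}. We consider level $1$ up to round $\sigma$ and the other levels up to round $N$. Let $\xi_u=1$ if $i$ leads neither round $2u-1$ nor round $2u$, and $\xi_u=0$ otherwise. These variables are i.i.d., with $\Pr[\xi_u=1]\ge1/4$. For each level $v$, within its range of rounds,
\begin{equation}\label{eq:lindley}
Z_{2u}(v)\le\big(Z_{2u-2}(v)+2Q(v)-s\xi_u\big)^+ .
\end{equation}
This is immediate if $\xi_u=0$ or $p_{2u}\le v$. In the remaining case $\xi_u=1$ and $p_{2u}=1$, so $h_{2u-1}>0$ although $p_{2u-1}\le1$. Then block $2u-1$ was filled with head transactions, and~\eqref{eq:lindley} holds again. Define
\[
F_u=\sum_{l=1}^u\xi_l,\qquad W_u=\max_{0\le k\le u}\ \sum_{l=k+1}^u(2-16\xi_l).
\]
Unrolling~\eqref{eq:lindley}, with $s/2\ge16Q(v)$ and $Z_0(v)\le LQ(v)$, gives
\[
Z_{2u}(v)\le Q(v)W_u+\big(LQ(v)-sF_u/2\big)^+ .
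\]
For $t\in\{2u+1,2u+2\}$, call level $v$ \emph{stale} in round $t$ if $F_u<2LQ(v)/s$. We record three facts.
\begin{enumerate}
\item If $v$ is not stale, then $D_t(v)\le Q(v)(W_u+2)$.
\item The expected number of rounds in which $v$ is stale is at most $8\lceil2LQ(v)/s\rceil$. Indeed, each increase of $F_u$ takes at most four pairs of rounds in expectation.
\item $\E(W_u+2)^2=O(1)$. Indeed, $\E e^{(2-16\xi_l)/20}\le e^{0.1}(3+e^{-0.8})/4<1$. The maximal inequality for non-negative supermartingales, applied to the sums in reverse order, gives $\Pr[W_u\ge x]\le e^{-x/20}$.
\end{enumerate}

\noindent\emph{Step 3: bounding $S$.}
By the first fact and~\eqref{eq:tailrev}, every tail level that is not stale contributes a term of at most $4\varepsilon(W_u+2)$ to the maximum defining $\Gamma_t$. If level $1$ is not stale, then $(x-s)^+\le x^2/s$ gives
\[
\Lambda_t\le9(W_u+2)^2/s\le3\varepsilon(W_u+2)^2 .
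\]
By the third fact, levels that are not stale contribute $O(\varepsilon)\sum_{t\ge1}\beta^t=O(\varepsilon\tau)$ to $S$.

Now consider the stale levels. With large blocks $\Lambda_t=0$ always, and a level can be stale only while $F_u=0$. This lasts at most $8$ rounds in expectation, in each of which $\Gamma_t\le2cL\le2\varepsilon\kappa$. With small blocks, a stale level $v$ adds at most $6vs$ per round. By the second fact and~\eqref{eq:tailrev}, the expected total is at most
\[
\sum_{\text{levels }v}48\big(vs+2L\,vQ(v)\big)=O(s+LM)=O(\varepsilon\tau).
\]
In both cases $S=O(\varepsilon\tau)$, because $\kappa\le\tau$. \qed
\end{proof}

By Lemmas~\ref{le:comply} and~\ref{le:deviate}, complying beats deviating by at least $\kappa/300-O(\varepsilon\kappa+1)$. This is positive if we first fix $\varepsilon$ small enough and then $\kappa_0$ large enough. So the profile is subgame perfect. \qed

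\subsection{Remaining Proofs}\label{app:rest}

\begin{proof}[of Proposition~\ref{prop:collapse}]
Mass $1$ of value $H$ arrives in each round. After any history, let $y\ge1$ be the pending mass of this value. Price $H$ earns $H\min(s,y)$. For $1<p<H$, the daily mass in $[p,H)$ is $(1-\delta)(H/p-1)$, so the pending mass there is at most $H/p-1$. Price $p$ therefore earns at most
\[
\min\big(ps,\,H+p(y-1)\big)\le H\min(s,y).
\]
A price $p\le1$ earns at most $s=H$. All these prices leave the same mass of value $H$, and future revenues under the profile depend on nothing else.

A price above $H$ gives up $H\min(s,y)$ and leaves extra mass $\min(s,y)$ of value $H$. This weakly raises the revenue of each later block, by at most $H\min(s,y)$ in total. So no one-shot deviation pays. Finally, $\SW=H$ and
\[
\OPT=H+\delta(H-1)+(1-\delta)H\ln H=\rho H .
\]
This proves the proposition. \qed
\end{proof}

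\begin{proof}[of Remark~\ref{rem:smooth}]
For small $\eta>0$ put $p^*=(1-\eta)H$ and $s=p^*/(1+2\eta)\ge1$. On $[1+\eta,p^*]$ let
\[
Q(v)=1+(1-\eta)(1-\delta)(p^*/v-1).
\]
Extend $Q$ linearly to $Q(1)=H+1$ and to $Q(H)=0$. Suppose that all earlier prices were $p^*$. Then price $p^*$ earns $p^*$. A price $p\in(p^*,H]$ earns $p(H-p)/(\eta H)<p^*$. For $p\in[1+\eta,p^*)$ we have $D_t(p)\le1+L(Q(p)-1)<p^*/p$. Any lower price earns at most $(1+\eta)s<p^*$. By induction, $p^*$ is the unique best price in every round. As $\eta\to0$, we have $\SW\to H$ and $\OPT\to\rho H$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Proposition~\ref{prop:collapse} gives $\PoA\ge\rho\ge1+(\ln H)/L$ for all $n$ and $\beta$. Together with Theorems~\ref{thm:myopic}, \ref{thm:upper} and~\ref{thm:single}, this proves Items 1--3.

For the upper bound in Item 4, apply Theorem~\ref{thm:upper}. If $\ln H\le1$, it gives $\PoA\le2$. Otherwise $1+\ln H\le2\ln H$, and its two bounds give $\PoA=O(\Phi)$.

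For the lower bound, note that $\Phi\le1+\Phi_1+\Phi_2$, where
\[
\Phi_1=\min\Big\{1,\frac{1+\kappa}L\Big\}\ln H,\qquad
\Phi_2=\min\Big\{\ln H,\ \ln(1+\kappa),\ \frac\tau L\Big\}.
\]
If $L<8$, $L=\infty$ or $\kappa<\kappa_0$, then $\Phi=O(\rho)$ and we are done. Otherwise we apply Theorem~\ref{thm:cartel} twice.
\begin{enumerate}
\item Take large blocks, $c=\varepsilon\min\{1,\kappa/L\}$ and $M=\lfloor\log_2(\varepsilon H/2)\rfloor$. If $M<1$, then $\Phi_1=O(1)$. If $M\ge1$, the rescaled values lie in $[1,H]$, and $\PoA\ge1+cM/4=\Omega(\Phi_1)$.
\item Take small blocks, $c=\varepsilon$ and
\[
M=\big\lfloor\min\{\log_2(\varepsilon H/2),\ \log_2(\varepsilon^2\kappa/4),\ \varepsilon\tau/L\}\big\rfloor .
\]
If $M<1$, then $\Phi_2=O(1)$. If $M\ge1$, then $Q(0)\le2^{M+2}\le\varepsilon^2\kappa$ and $LM\le\varepsilon\tau$. So the theorem applies, and $\PoA\ge1+\varepsilon M/4=\Omega(\Phi_2)$.
\end{enumerate}
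Since also $\PoA\ge1$, we obtain $\PoA=\Omega(\Phi)$. All equilibria used for the lower bounds are subgame perfect. \qed
\end{proof}

\end{document}
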